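# A Necessary and Sufficient Condition for Global Convergence of SMO and Decomposition Algorithms for Support Vector Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines how subproblems must be solved for a decomposition algorithm for support vector regression (SVR) to terminate under every selection of violating pairs. The algorithm has stopping tolerance τ and working sets of size at most q, and its n-th subproblem is solved by an active-set method with threshold σₙ ≥ 0. We characterize all threshold sequences that guarantee termination. For a nonincreasing sequence, termination is guaranteed if and only if Σσₙ = ∞, or q = 2 and τ > 2ε, where ε is the parameter of the ε-insensitive loss. The theorem of Takahashi, Guo and Nishi is the case q = 2, σₙ = τ. The characterization answers their two open questions, on exact solutions and on larger working sets. In particular, the exact sequential minimal optimization (SMO) algorithm always terminates if and only if τ > 2ε.**

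***Index Terms*— support vector regression, sequential minimal optimization, decomposition method, finite termination**

## I. Introduction

Support vector machines are commonly trained by decomposition methods, which repeatedly optimize a small working set of dual variables [1], [2]. The SMO algorithm [1] uses working sets of size two. For classification, convergence and rates are known under specific selection rules [3]–[5]. Keerthi and Gilbert [6], in an argument completed by Takahashi and Nishi [7], showed that SMO terminates whichever violating pair is selected.

These results carry over to SVR when its $2l$ dual variables are treated separately [8]. The algorithms of Shevade *et al.* [9] and of Flake and Lawrence [10] instead update the two variables of a sample together. They thus minimize a nonsmooth function of $l$ variables, and one update may cross its kinks. Later analyses of greedy SMO, such as [14] and [15], concern smooth formulations and do not cover such updates.

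The closest earlier work is that of Takahashi, Guo and Nishi [11]. They proved that SMO for the nonsmooth problem terminates under every selection of τ-violating pairs, provided that the line search halts at any kink where the remaining slope is at most τ. They left open what happens with exact line searches and with larger working sets.

For classification, larger working sets are treated in [12] under a further relaxed optimality test, which regards variables near a bound as lying on it. Guo and Takahashi [13] report a termination theorem for SVR decomposition. We understand it to use a similar relaxation, but its full text was not available to us. Example 1 below shows that, with the test of [11], no unconditional termination theorem for exact solutions is possible.

In this paper, we keep the test of [11] and replace its sufficient condition by a necessary and sufficient one, valid for every working set size and every schedule of thresholds. For instance, the thresholds may decay like $1/n$. With a suitable schedule, all but $O(\log^2N)$ of the first $N$ subproblems may be solved exactly. If $q=2$ and $\tau>2\varepsilon$, all of them may be solved exactly, and we give an explicit iteration bound. In every other case, even solving each thousandth subproblem exactly can prevent termination.

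Two ingredients come from earlier work. Counting free variables and ordering indices by their gradients are ideas of [6], [7], [11]. Our estimate of the length of a general trajectory is derived from a theorem of Güntürk and Thao on products of projections [16] (see also [17]).

Sections II and III describe the problem and the algorithm, and Section IV the subproblem solver. Section V states and proves the main results. Section VI examines exact solvers through small examples, and Section VII concludes.

## II. Support Vector Regression

Let $l\ge2$, let $y\in\mathbb R^l$ be the vector of targets, and let $K=[k_{ij}]$ be a positive semidefinite kernel matrix. For $C,\varepsilon>0$, the dual problem of SVR has the following form [10].

*Problem 1:* Minimize
$$W(\beta)=\tfrac12\beta^TK\beta-y^T\beta+\varepsilon\|\beta\|_1$$
over $\mathcal F=\{\beta\in[-C,C]^l:\sum_i\beta_i=0\}$.

We fix a factorization $K=X^TX$ and a number $\kappa>0$ with $|k_{ij}|\le\kappa$ for all $i,j$. We write
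$$w=X\beta,\qquad h=K\beta-y,\qquad \eta_{ij}=k_{ii}+k_{jj}-2k_{ij}.$$
The Euclidean norm is $\|\cdot\|$, and $e_i$ is the $i$-th unit vector.

The values $-C,0,C$ are called *breakpoints*. A variable is *free* if it is not at a breakpoint. The *pattern* of $\beta$ is $(r_1,\dots,r_l)$, where $r_i=0,1,2,3,4$ according as $\beta_i$ lies in $\{-C\}$, $(-C,0)$, $\{0\}$, $(0,C)$ or $\{C\}$.

## III. Decomposition Algorithm for SVR

### A. Violating Pairs and Optimality

The left and right partial derivatives of $W$ are
$$D_i^-W=\begin{cases}h_i+\varepsilon,&\beta_i>0\\h_i-\varepsilon,&\beta_i\le0,\end{cases}\qquad D_i^+W=\begin{cases}h_i+\varepsilon,&\beta_i\ge0\\h_i-\varepsilon,&\beta_i<0.\end{cases}$$
The *violation* of an ordered pair $(i,j)$ is $v_{ij}=D_i^-W-D_j^+W$. For $\sigma\ge0$, the pair is *σ-violating* if
$$\beta_i>-C,\qquad\beta_j<C,\qquad v_{ij}>\sigma .$$
A feasible point with no τ-violating pair is *τ-optimal*. These are the definitions of [11].

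By the Karush–Kuhn–Tucker conditions, $\beta$ minimizes $W$ among the feasible points that agree with it outside an index set $B$ if and only if $B$ contains no 0-violating pair.

### B. Decomposition Algorithm

*Algorithm 1:* The parameters are $\tau>0$, an integer $q\ge2$ and thresholds $\sigma_0,\sigma_1,\ldots\in[0,\tau]$.

Step 1: Take any $\beta^{(0)}\in\mathcal F$ and put $n:=0$.

Step 2: Stop if $\beta^{(n)}$ is τ-optimal.

Step 3: Select any τ-violating pair $(i,j)$ and any set $B\supseteq\{i,j\}$ with $|B|\le q$. Obtain $\beta^{(n+1)}$ from $\beta^{(n)}$ by Algorithm 2 below with threshold $\sigma_n$. Increase $n$ by one and return to Step 2.

## IV. How to Solve Subproblems

We use a standard primal active-set scheme. Let $J$ be an index set. For each $i\in J$, choose a sign $s_i$ such that $\beta_i$ belongs to the interval $s_i[0,C]$. Put $c_i=s_i\varepsilon-y_i$ for $i\in J$ and $c_i=0$ otherwise. Let $H_J$ be the space of vectors supported on $J$ whose entries sum to zero. For $d\in H_J$, as long as the variables stay in their intervals,
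$$W(\beta+d)-W(\beta)=c^Td+w^TXd+\tfrac12\|Xd\|^2. \tag{1}$$

Let $c^0$ be the orthogonal projection of $c$ onto $H_J\cap\ker X$. A *move* replaces $\beta$ by $\beta+\theta d$ in one of two ways.

1) *Null move* ($c^0\neq0$): $d=-c^0$, and $\theta$ is the largest number that keeps the variables in their intervals.
2) *Newton move* ($c^0=0$): $d$ is the minimum-norm minimizer of the right side of (1) over $H_J$, and $\theta$ is the largest number in $[0,1]$ that keeps the variables in their intervals.

The *length* of the move is $\|\theta d\|_1$.

Two choices of $J$ are used. A *face move* takes for $J$ the free indices in $B$. A *pair move* on a 0-violating pair $(i,j)$ takes $J=\{i,j\}$, with the interval extending below $\beta_i$ and the interval extending above $\beta_j$. It adds $t(e_j-e_i)$ to $\beta$, where $t>0$ is the smaller of $v_{ij}/\eta_{ij}$ (infinite if $\eta_{ij}=0$) and the first positive value at which one of the two variables reaches a breakpoint.

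*Algorithm 2:* The input consists of $\beta$, $B$, $(i,j)$ and a threshold $\sigma$.

Step 1: Make the pair move on $(i,j)$.

Step 2: While the free indices in $B$ contain a 0-violating pair, make a face move.

Step 3: If $B$ contains a σ-violating pair, let $(i,j)$ be any such pair and return to Step 1. Otherwise stop.

*Lemma 1:* Algorithm 2 has the following properties.

1) It stops after finitely many moves, each of which strictly decreases $W$.
2) If $\sigma=0$, it solves the subproblem on $B$ exactly.
3) If $|B|=2$, all of its moves are pair moves on the input pair.

*Proof:* Strict decrease follows from (1). A face move either reduces the number of free variables or ends Step 2, so Step 2 is finite. On arrival at Step 3, $\beta$ is optimal with respect to the free variables in $B$. The value of $W$ is then determined by the pattern, since the variables outside $B$ are fixed. No pattern can therefore occur twice at Step 3. This proves 1), and 2) follows from Section III-A.

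After a pair move on $(i,j)$ we have $v_{ji}\le0$, and $v_{ij}=0$ if both variables are free. This gives 3). ■

For $|B|=2$, the solver descends along a line and halts at a kink if the slope beyond it is at most σ. The choices $\sigma=0$ and $\sigma=\tau$ give Algorithms 2 and 3 of [11], respectively.

## V. Global Convergence of Algorithm 1

Our main result is the following characterization.

***Theorem 1:*** *Fix $C,\varepsilon,\tau>0$, $q\ge2$ and thresholds $\sigma_n\in[0,\tau]$. Algorithm 1 terminates for all data $(l,K,y)$, all initial points and all selections if and only if at least one of the following holds.*

*Condition 1: For every integer $T\ge1$,*
$$\sum_{n=0}^\infty\min\{\sigma_n,\sigma_{n+1},\dots,\sigma_{n+T-1}\}=\infty. \tag{2}$$

*Condition 2: $q=2$ and $\tau>2\varepsilon$.*

For nonincreasing thresholds, Condition 1 reduces to $\sum_n\sigma_n=\infty$. It also holds if $\sigma_n=\tau$ on the stretches $2^k\le n<2^k+k$ and $\sigma_n=0$ elsewhere. It fails if $\sigma_n=0$ along an arithmetic progression.

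For SMO, the proof also gives an explicit bound.

***Theorem 2:*** *Let $q=2$ and $\gamma=\max\{\tau-2\varepsilon,\ \inf_n\sigma_n\}>0$. Put $\Delta=W(\beta^{(0)})-\min_{\mathcal F}W$. Then Algorithm 1 performs at most*
$$8l^2\left[1+\left(lC+\frac{8\Delta}{\gamma}\right)\max\left\{\frac1C,\frac{2\kappa}{\gamma}\right\}\right]$$
*iterations.*

We first bound the total length of a run from above, and then bound the length of $8l^2$ consecutive iterations from below. Finally, we construct an infinite run whenever both conditions fail.

### A. Total Length of a Run

The next lemma is a special case of the theorem of Güntürk and Thao [16]. We include a proof for completeness.

*Lemma 2:* For every finite family of linear subspaces of a Euclidean space, there is a constant $M_0$ with the following property. If each $u_{k+1}$ is the orthogonal projection of $u_k$ onto some member of the family, then for every $m$
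$$\sum_{k<m}\|u_{k+1}-u_k\|\le M_0\left(\|u_0\|^2-\|u_m\|^2\right)^{1/2}.$$

*Proof:* We use induction on the size of the family, the empty family being trivial. Let $M_1$ serve for all proper subfamilies. The component of $u_0$ in the intersection of all the subspaces affects neither side, so we work in the orthogonal complement of that intersection. There the largest distance to a member of the family is a norm. Hence $\|u\|$ is at most a constant $a$ times this distance.

Cut the sequence into successive shortest rounds that use every subspace, followed by a remainder that does not. Consider a round from $u$ to $u'$ of Euclidean length λ. It visits every subspace, so $\|u\|\le a\lambda$. Applying the induction hypothesis to all its steps but the last, and Pythagoras' theorem to the last, gives
$$\lambda^2\le(M_1+1)^2(\|u\|^2-\|u'\|^2)\le2a(M_1+1)^2\lambda\,(\|u\|-\|u'\|).$$
The rounds thus have total length at most $2a(M_1+1)^2(\|u_0\|-\|u_m\|)$. Adding the remainder, we may take $M_0=2a(M_1+1)^2+M_1$. ■

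*Lemma 3:* The moves in any run of Algorithm 1 have finite total length.

*Proof:* Assume that the run is infinite. Let the $k$-th move take $w_k$ to $w_{k+1}$ and decrease $W$ by $\delta_k$. Then $\sum\delta_k<\infty$. Note that there are only finitely many choices of $J$ and of the signs.

A null move leaves $w$ unchanged and has $\delta_k=\theta\|c^0\|^2$. Null moves therefore have finite total length. The direction of a Newton move lies in $H_J$ and is orthogonal to $H_J\cap\ker X$, so its length is at most a constant times $\|w_{k+1}-w_k\|$. It remains to show that $\sum\|w_{k+1}-w_k\|<\infty$.

With a Newton move we associate the affine subspace
$$A=\{w':c^Td'+w'^TXd'=0\ \text{ for all }d'\in H_J\}.$$
It is a translate of $(XH_J)^\perp$ and contains $w_k+Xd$. Hence $w_k+Xd$ is the projection $P_Aw_k$, and (1) yields
$$w_{k+1}=w_k+\theta(P_Aw_k-w_k),\qquad \delta_k=\left(\theta-\tfrac{\theta^2}2\right)\|Xd\|^2\ge\tfrac12\|w_{k+1}-w_k\|\operatorname{dist}(w_k,A). \tag{3}$$

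Let $\bar w$ be a cluster point of $(w_k)$. Choose $\rho>0$ such that each of the finitely many sets $A$ either contains $\bar w$ or is at distance at least $2\rho$ from it. Consider the linear subspaces $A-\bar w$ with $\bar w\in A$, and define
$$V(u)=\|u\|+\sup\sum_k\|u_{k+1}-u_k\|,$$
where the supremum is over all finite sequences of projections onto these subspaces starting at $u_0=u$. By Lemma 2, $V$ is a norm with $\|u\|\le V(u)\le M\|u\|$, where $M=1+M_0$. Each of these projections $P$ satisfies $V(Pu)\le V(u)-\|Pu-u\|$.

Put $V_k=V(w_k-\bar w)$. We claim that $V_k\le\rho$ implies
$$V_{k+1}+\|w_{k+1}-w_k\|\le V_k+\frac{2(M+1)}{\rho}\,\delta_k. \tag{4}$$
This is trivial for a null move. For a Newton move with $\bar w\in A$, it follows from (3) and the convexity of $V$, even without the last term. If $\bar w\notin A$, then $\operatorname{dist}(w_k,A)\ge\rho$. So (3) gives $\|w_{k+1}-w_k\|\le2\delta_k/\rho$, and (4) follows from the triangle inequality.

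Choose $k_0$ with $V_{k_0}+2(M+1)\rho^{-1}\sum_{k\ge k_0}\delta_k\le\rho$. By induction, (4) applies for all $k\ge k_0$. Summing it gives $\sum_{k\ge k_0}\|w_{k+1}-w_k\|\le\rho$. ■

For SMO the length can be bounded explicitly. The difficulty noted in [11] is that an exact step may travel far while barely decreasing $W$. When $\tau>2\varepsilon$, such travel must increase $\|\beta\|_1$.

*Lemma 4:* Under the assumptions of Theorem 2, the total length is at most $lC+8\Delta/\gamma$.

*Proof:* Suppose first that $\gamma=\inf\sigma_n$. A pair move of length $2t$ then decreases $W$ by $v_{ij}t-\eta_{ij}t^2/2\ge\gamma t/2$, and the claim follows.

Now let $\gamma=\tau-2\varepsilon$. By Lemma 1, an iteration follows $\beta+t(e_j-e_i)$ for $0\le t\le t^*$ and has length $2t^*$. Away from the kinks, $W$ decreases at the rate
$$p(t)=v-\eta t-2\varepsilon m(t)\ge0. \tag{5}$$
Here $v>\tau$ is the initial violation, $\eta=\eta_{ij}$, and $m(t)\in\{0,1,2\}$ counts the variables that have passed from one strict sign to the other.

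Let $t'$ be the supremum of the $t\le t^*$ with $m(t)\le1$. On $(0,t')$ we have $p(t)\ge\gamma-\eta t$. We also have $p(t)\ge\eta(t'-t)$, because $p\ge0$ and $p(t)+\eta t$ is nonincreasing. Integrating both bounds and averaging shows that the iteration decreases $W$ by some $\delta\ge\gamma t'/2$.

The norm $\|\beta\|_1$ decreases at rate at most 2 before $t'$ and increases at rate 2 afterwards. Therefore
$$2t^*\le\|\beta^{(n+1)}\|_1-\|\beta^{(n)}\|_1+4t'\le\|\beta^{(n+1)}\|_1-\|\beta^{(n)}\|_1+8\delta/\gamma.$$
Summing over the iterations completes the proof. ■

### B. Length of Consecutive Iterations

For $\gamma\ge0$, put $\mu(\gamma)=\min\{C,\gamma/(2\kappa)\}$.

*Lemma 5:* Consider $8l^2$ consecutive iterations and a number $\gamma>0$. Suppose that either

a) all their thresholds are at least γ, or

b) $q=2$ and $\gamma=\tau-2\varepsilon$.

Then their moves have total length at least $\mu(\gamma)$.

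*Proof:* Suppose that the length is less than $\mu(\gamma)$. During these iterations, every variable then varies by less than $C$, and every difference $h_i-h_j$ varies by less than γ. Let $g$ be the initial value of $h$, and let ν denote the current number of free variables.

*Case a).* Every pair move starts with a violation greater than γ, which it cannot reduce to zero. It therefore ends with a variable arriving at a breakpoint. That variable was free before the move, since it travels less than $C$. Face moves involve only free variables. Consequently ν never increases.

Rank the $2l$ pairs $(i,s)$, $s=\pm1$, from 1 to $2l$ in nondecreasing order of $g_i+s\varepsilon$. Let $z(i,s)$ be 0, 1 or 2 according as $\beta_i$ is at or below the left end of $s[0,C]$, in its interior, or at or above its right end. Define
$$\Psi=\sum_{i,s}\operatorname{rank}(i,s)\,z(i,s)\in[0,\,2l(2l+1)].$$

In a pair move that preserves ν, one variable leaves a breakpoint and the other reaches one. Thus $z(i,s_i)$ falls by one and $z(j,s_j)$ rises by one. Since $v_{ij}>\gamma$, we have $g_i+s_i\varepsilon>g_j+s_j\varepsilon$, so Ψ falls by at least one.

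Any other move changes Ψ only by sending free variables to breakpoints, and it frees no variable. Each such arrival lowers ν by one and raises Ψ by at most $2l$. There are at most $l$ of these arrivals. The number of pair moves is therefore at most
$$l+2l(2l+1)+2l^2<8l^2.$$
This is a contradiction, because every iteration contains a pair move.

*Case b).* We now treat each iteration as a whole. Its pair satisfies $h_i-h_j\ge v_{ij}-2\varepsilon>\gamma$ at the start, so $g_i>g_j$. Rank the indices from 1 to $l$ in nondecreasing order of $g_i$, and use
$$\Psi=\sum_i\operatorname{rank}(i)\,r_i\in[0,\,2l(l+1)].$$

Suppose that both variables are free after the iteration. Then the rate (5) has reached zero. The change $\eta t^*$ in $h_i-h_j$ is less than γ, so $2\varepsilon m(t^*)>\tau-\gamma=2\varepsilon$. Hence both variables have crossed zero. They were free before, and $(r_i,r_j)$ has changed from $(3,1)$ to $(1,3)$. Thus ν is preserved and Ψ falls.

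Otherwise one variable ends at a breakpoint. It was free before, and its pattern entry changes by one. If the other variable started at a breakpoint, it becomes free and its entry also changes by one. Again ν is preserved and Ψ falls. If the other variable was free, then ν falls and Ψ rises by at most $2l$.

The number of iterations is therefore at most $l+2l(l+1)+2l^2<8l^2$, a contradiction. ■

### C. Infinite Runs

*Lemma 6:* Suppose that the series (2) converges for some $T$, and that $\tau\le2\varepsilon$ or $q\ge3$. Then Algorithm 1 has an infinite run on some data set.

*Proof:* We make one variable oscillate across a kink at times when the threshold is small. Auxiliary variables control the amplitude of the oscillation and occupy all the other iterations.

*Times and amplitudes.* For $k\ge1$, let $n_k$ minimize $\sigma_n$ over $2kT\le n<(2k+1)T$. Put $R=5T$. Then
$$\sum_k\sigma_{n_k}<\infty,\qquad n_{k+1}-n_k\ge2,\qquad n_{k+2}-n_k<R,\qquad 4\le n_2<R.$$
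Let $f_k$ be the least integer power of 4 that is at least $2^{-k}+2\max\{\sigma_{n_{2k-1}},\sigma_{n_{2k}}\}$, and put $b_k=\max_{j\ge1}4^{-|k-j|}f_j$. Since $(f_k)$ is summable,
$$\sum_kb_k<\infty,\qquad \frac{b_k}2>\max\{\sigma_{n_{2k-1}},\sigma_{n_{2k}}\},\qquad\frac{b_{k+1}}{b_k}\in\{\tfrac14,1,4\}. \tag{6}$$

*Data for $\tau\le2\varepsilon$.* Put $E=\varepsilon$. The constants $G$ and $L$ will be fixed later. We use variables 1, 2, 3 and three *chains* of variables $(\omega,1),\dots,(\omega,R)$, one for each $\omega\in\{\frac14,1,4\}$. Set $k_{ij}=L\,a_i^Ta_j$, where the vectors $a_i\in\mathbb R^3$ are
$$a_1=e_1,\quad a_2=e_2,\quad a_3=e_3,\quad a_{(\omega,m)}=e_3+\frac{4\omega-1}3(e_2-e_3).$$

Initially $\beta_1=-b_1/L$, $\beta_2=C/2$ and $\beta_{(1,1)}=-C+1/L$. Variable 3 and all other chain variables equal $-C$. Extra variables with $a_i=0$, which are never selected, make the sum zero. Define
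$$u=(-b_1,2b_1,-b_1)+L\sum_i(\beta_i-\beta_i^{(0)})a_i.$$
Then $u_1=L\beta_1$. To *transfer an amount* α from $i$ to $j$ means to add $(\alpha/L)(e_j-e_i)$ to $\beta$. This adds $\alpha(a_j-a_i)$ to $u$.

Call $h_i+\varepsilon$ on the positive side, and $h_i-\varepsilon$ on the negative side, the *slope* of variable $i$. Variable 2 will stay positive, while variable 3 and the chain variables will stay negative. Since $h_i-a_i^Tu$ is constant, we can choose $y$ so that the slopes are as follows.

| Variable | Slope |
|---|---|
| 1, positive side | $u_1+E$ |
| 1, negative side | $u_1-E$ |
| 2 | $u_2+E$ |
| 3 | $u_3-E$ |
| $(\omega,m)$ | $a_{(\omega,m)}^Tu-E-mG$ |

*The run.* Write $b=b_k$. We maintain the following state just before iteration $n_{2k-1}$:
$$u=(-\xi,\ b+\xi,\ -b)\ \text{ for some }\xi>0,\qquad\beta_3=-C. \tag{7}$$
Each working set consists of the selected pair.

1) At iteration $n_{2k-1}$, select $(2,1)$. Its violation is $2E+b+2\xi>\tau$. The first move transfers the amount ξ and brings variable 1 to zero. The violation is then $b$, which exceeds the threshold by (6). A second move transfers $b/2$ and ends the iteration at $u=(b/2,\,b/2,\,-b)$.

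2) At iteration $n_{2k}$, select $(1,3)$. Its violation is $2E+3b/2>\tau$. The first move transfers $b/2$ and brings variable 1 to zero. The violation is then $b/2$, which again exceeds the threshold. A second move transfers $b/4$ and ends the iteration at $u=(-b/4,\,b/2,\,-b/4)$. Variable 3 now holds the amount $3b/4$ above its lower bound.

3) At iteration $n_{2k}+1$, transfer this whole amount to $(\omega,1)$, where $\omega=b_{k+1}/b_k$. The result is $u=(-b/4,\,\omega b+b/4,\,-\omega b)$, which is (7) for $k+1$.

4) In the iterations strictly between $n_{2k}+1$ and $n_{2k+2}$, other than $n_{2k+1}$, pass this amount along its chain. Advance it one position at a time, except that the last pass sends it directly to position $R$. There is at least one such iteration, and there are fewer than $R-1$. These passes leave $u$ unchanged.

The iterations before $n_2$, other than $n_1$, pass the initial amount at $(1,1)$ along its chain in the same way.

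*Choice of constants.* The prescribed values of $u$ form a bounded set that does not depend on $G$ or $L$. Choose $G$ so large that the violation exceeds τ throughout every transfer into a chain variable. By (6), the total amount transferred is finite, and it does not depend on $G$ or $L$ either. Choose $L$ so large that $b_1/L$, $1/L$ and the total travel of every variable are less than $C/4$.

Then no breakpoints are met other than the intended ones. Each transfer into a chain variable is a single pair move, after which the giving variable is at $-C$ and Algorithm 2 stops. Every iteration starts from a τ-violating pair, so the run is valid and infinite.

*Modification for $q\ge3$.* Now let τ be arbitrary and put $E=\tau$. Replace variable 1 by two variables $1^+$ and $1^-$, both with vector $e_1$. Initially, and throughout the run, they satisfy
$$\beta_{1^+}=-C+\max\{u_1,0\}/L,\qquad\beta_{1^-}=C+\min\{u_1,0\}/L.$$
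Neither changes sign, so their targets can be chosen to give the slopes $u_1+E$ and $u_1-E$, respectively. The other slopes are as in the table.

In 1), use $B=\{2,1^-,1^+\}$ and the pair $(2,1^-)$. The first move transfers ξ and brings $1^-$ to $C$. Only variable 2 is then free in $B$, so there is no face move. The only 0-violating pair in $B$ is $(2,1^+)$, with violation $b$. The move on it transfers $b/2$ and leaves no 0-violating pair in $B$.

In 2), use $B=\{1^+,1^-,3\}$ and the pair $(1^+,3)$. The first move transfers $b/2$ and brings $1^+$ to $-C$. Only variable 3 is then free in $B$. The only 0-violating pair in $B$ is $(1^-,3)$, with violation $b/2$. The move on it transfers $b/4$ and leaves no 0-violating pair in $B$.

The vector $u$ thus follows the same path as before, and the rest of the construction is unchanged. ■

### D. Proofs of the Theorems

*Proof of Theorem 2:* A run with at least $N$ iterations contains $\lfloor N/(8l^2)\rfloor$ disjoint groups of $8l^2$ consecutive iterations. Lemmas 4 and 5 give
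$$\lfloor N/(8l^2)\rfloor\,\mu(\gamma)\le lC+8\Delta/\gamma,$$
which implies the bound. ■

*Proof of Theorem 1:* Condition 2 is sufficient by Theorem 2.

Suppose that Condition 1 holds and that some run is infinite. Put $T=8l^2$ and $\gamma_n=\min\{\sigma_n,\dots,\sigma_{n+T-1}\}$. By Lemma 5, iterations $n,\dots,n+T-1$ have length at least $\mu(\gamma_n)$. Each iteration belongs to at most $T$ of these groups, so $\sum_n\mu(\gamma_n)<\infty$ by Lemma 3. Since $\gamma_n\le\tau$,
$$\mu(\gamma_n)\ge\gamma_n\min\{C/\tau,\ 1/(2\kappa)\}.$$
Hence $\sum_n\gamma_n<\infty$, contrary to (2).

If both conditions fail, Lemma 6 provides an infinite run. ■

## VI. Exact Solvers and Examples

The question in [11] about exact solutions can also be read as asking whether the limit of the iterates is τ-optimal. The answer depends on the selection rule. Call an infinite run *fair* if every pair that is τ-violating at all sufficiently late iterates is contained in infinitely many working sets.

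*Corollary 1:* For any thresholds, the iterates of an infinite run converge. If the run is fair, the limit is τ-optimal.

*Proof:* Convergence follows from Lemma 3. The function $v_{ij}$ is lower semicontinuous. A pair that is τ-violating at the limit is therefore τ-violating at all late iterates. But it is not τ-violating immediately after an iteration whose working set contains it, which contradicts fairness. ■

In the following examples $\sigma_n=0$ and the arithmetic is exact. Every subproblem has a unique solution, so the examples apply to any exact solver.

*Example 1 (no selection rule terminates):* Let $q=2$, $\tau\le2\varepsilon$, $l=3$, $K=I$ and $y=0$. Start from $(2b,-b,-b)$ with $0<b\le C/2$. The violating pairs are $(1,2)$ and $(1,3)$, both with violation $2\varepsilon+3b>\tau$. The exact update replaces the two selected variables by their average. The new point is a permutation of the old one multiplied by $-1/2$. By symmetry this repeats forever. The iterates tend to the optimal solution, but none of them passes the stopping test.

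*Example 2 (the greedy rule has a wrong limit):* Let $q=2$, $\varepsilon=1$, $\tau<2$ and $C=64$. Use the linear kernel with inputs $e_1,e_2,e_3,\frac34e_2$ and targets $y=(0,8,10,1)$. Start from zero and always select a pair of largest violation, as in [9] and [11, Sec. VI], breaking ties by the smallest index.

The first two pairs are $(1,3)$ and $(4,2)$. They lead to $(-4,0,4,0)$ and then to $P(4)$, where
$$P(b)=(-b,\ 56+2b,\ 8-b,\ -64).$$
For $0<b\le4$, the slopes at $P(b)$ are $(-1-b,\ 1+2b,\ -1-b,\ 4+3b/2)$, and variable 4 cannot decrease. The rule selects $(2,1)$ and reaches
$$(b/2,\ 56+b/2,\ 8-b,\ -64),$$
where the slopes are $(1+b/2,\ 1+b/2,\ -1-b,\ 4+3b/8)$. It then selects $(1,3)$ and reaches $P(b/4)$. The limit is $P(0)$, at which $v_{23}=2>\tau$. Thus fairness in Corollary 1 cannot be replaced by greedy selection.

*Example 3 (working sets of size three, any τ):* Let $l=4$, $K=I$, $0<b<C/4$ and
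$$Q(b)=(C/2+2b,\ -C/2-b,\ -C,\ C-b).$$
Choose $y$ so that the slopes at $Q(0)$ are $(\tau,-\tau,\tau,-\tau)$. At $Q(b)$, the set $\{1,3,4\}$ contains the τ-violating pair $(1,4)$, and exact minimization over it gives
$$(C/2+b/2,\ -C/2-b,\ -C+b/2,\ C).$$
The set $\{2,3,4\}$ now contains the τ-violating pair $(3,2)$, and exact minimization over it gives $Q(b/4)$. The run never stops.

## VII. Conclusion

We have characterized the subproblem thresholds under which decomposition for SVR terminates for all data and all selections of violating pairs. The guarantee of [11] extends to every working set size and to every schedule satisfying (2). The safeguard at the kinks, introduced there for the sake of the proof, can be dropped altogether precisely when $q=2$ and $\tau>2\varepsilon$. We have not determined the best dependence on $l$ and γ in Theorem 2, nor how often exact solvers fail on random data.

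## References

[1] J. C. Platt, "Fast training of support vector machines using sequential minimal optimization," in *Advances in Kernel Methods*. MIT Press, 1998.

[2] T. Joachims, "Making large-scale support vector machine learning practical," in *Advances in Kernel Methods*. MIT Press, 1998.

[3] C.-J. Lin, "On the convergence of the decomposition method for support vector machines," *IEEE Trans. Neural Networks*, vol. 12, pp. 1288–1298, 2001.

[4] P.-H. Chen, R.-E. Fan, and C.-J. Lin, "A study on SMO-type decomposition methods for support vector machines," *IEEE Trans. Neural Networks*, vol. 17, pp. 893–908, 2006.

[5] D. Hush, P. Kelly, C. Scovel, and I. Steinwart, "QP algorithms with guaranteed accuracy and run time for support vector machines," *J. Machine Learning Research*, vol. 7, pp. 733–769, 2006.

[6] S. S. Keerthi and E. G. Gilbert, "Convergence of a generalized SMO algorithm for SVM classifier design," *Machine Learning*, vol. 46, pp. 351–360, 2002.

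[7] N. Takahashi and T. Nishi, "Rigorous proof of termination of SMO algorithm for support vector machines," *IEEE Trans. Neural Networks*, vol. 16, pp. 774–776, 2005.

[8] S.-P. Liao, H.-T. Lin, and C.-J. Lin, "A note on the decomposition methods for support vector regression," *Neural Computation*, vol. 14, pp. 1267–1281, 2002.

[9] S. K. Shevade, S. S. Keerthi, C. Bhattacharyya, and K. R. K. Murthy, "Improvements to the SMO algorithm for SVM regression," *IEEE Trans. Neural Networks*, vol. 11, pp. 1188–1193, 2000.

[10] G. W. Flake and S. Lawrence, "Efficient SVM regression training with SMO," *Machine Learning*, vol. 46, pp. 271–290, 2002.

[11] N. Takahashi, J. Guo, and T. Nishi, "Global convergence of SMO algorithm for support vector regression," *IEEE Trans. Neural Networks*, vol. 19, pp. 971–982, 2008.

[12] N. Takahashi and T. Nishi, "Global convergence of decomposition learning methods for support vector machines," *IEEE Trans. Neural Networks*, vol. 17, pp. 1362–1369, 2006.

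[13] J. Guo and N. Takahashi, "On global convergence of decomposition methods for support vector regression," IEICE Tech. Rep. NLP2007-96, 2007.

[14] Q. Klopfenstein and S. Vaiter, "Linear support vector regression with linear constraints," arXiv:1911.02306, 2019.

[15] A. V. Ramesh, A. Mishkin, M. Schmidt, Y. Zhou, J. W. Lavington, and J. She, "Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm," arXiv:2307.01169, 2023.

[16] C. S. Güntürk and N. T. Thao, "Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements," arXiv:1901.07516, 2019.

[17] H. H. Bauschke and T. T. Tung, "The Güntürk–Thao theorem revisited: Polyhedral cones and limiting examples," arXiv:2601.07002, 2026.
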